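# Thiele continued fractions of Markov functions at a matrix argument: a stability threshold, and how to remove it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckermann, Bisch and Luce observed that the interpolating Thiele fraction of a Markov function is accurate for scalar arguments, but fails for symmetric positive definite matrices whose condition number $\kappa$ exceeds about 10. We trace this failure to the order of two factors. Take the usual backward recurrence, the quasi-optimal nodes of the spectral interval in increasing order, and a Markov function whose density is positive almost everywhere on the half-line. We show that the first-order amplification of errors grows exponentially with the degree if and only if $\kappa>9$, and we find the rate.

We then let the matrix divisions alternate between right and left, at no extra cost. For every Markov function, increasing positive nodes, and every matrix without eigenvalues in $(-\infty,0]$, the amplification of each error is now bounded independently of the degree, in terms of a resolvent bound. In the symmetric positive definite case, with nodes in the spectral interval, a fraction with $M$ exact parameters is evaluated with relative error at most $30M\kappa^{3/2}\varepsilon$. Here $\varepsilon$ bounds the relative residual of each division, and the error bound is assumed not to exceed $1/4$.

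## 1 Introduction and statement of the results

Up to a shift of the variable, a Markov function has the form
$$f(z)=\int_{[0,\infty)}\frac{d\mu(t)}{z+t},\tag{1.1}$$
where $\mu$ is a positive measure with infinite support and $f(1)<\infty$. Examples are $z^{-\gamma}$ for $0<\gamma<1$, and $\log(z)/(z-1)$. Let $0<c<d$ and $\kappa=d/c$. The rational interpolant of $f$ at nodes $z_1,\dots,z_M\in[c,d]$ can be written as $r=1/R_1$, where
$$R_M(z)=a_M,\qquad R_j(z)=a_j+\frac{z-z_j}{R_{j+1}(z)}\quad(j=M-1,\dots,1).\tag{1.2}$$
We call the functions $R_j$ the *tails* of this Thiele fraction. For $M=2m$ the interpolant has type $[m-1|m]$.

Beckermann, Bisch and Luce [BBL] approximate $f(A)$ by $r(A)$ for symmetric Toeplitz matrices $A$. They prove that the parameters $a_j$ are positive and that their computation is backward stable. They obtain $r(A)=X_1^{-1}$ from $X_M=a_MI$ and the *one-sided recurrence*
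$$X_j=a_jI+(A-z_jI)X_{j+1}^{-1}.\tag{1.3}$$
In their experiments this works for diagonal matrices, and for full matrices with condition number below about 10. For larger condition numbers the accuracy collapses, and they advise against the continued fraction.

We ask whether the representation is responsible, or only the arrangement of (1.3). In exact arithmetic the two factors in (1.3) commute, so we may equally use the *alternating recurrence*
$$X_j=\begin{cases}a_jI+(A-z_jI)X_{j+1}^{-1},& j\text{ odd},\\ a_jI+X_{j+1}^{-1}(A-z_jI),& j\text{ even}.\end{cases}\tag{1.4}$$
For real symmetric $A$, this amounts to transposing the iterate after each step of (1.3). The two recurrences have the same cost, but respond very differently to errors.

To compare them, replace $A-z_jI$ by $A-z_jI+F_j$ in step $j$, and denote the perturbed iterates by $\widehat X_j$. The matrix $F_j$ is the residual of the $j$th division. As in [BBL], we measure the relative error $I-\widehat X_1^{-1}r(A)^{-1}$ in the spectral norm. Our contributions are as follows.

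* **The threshold.** For symmetric $A$ with extreme eigenvalues $c,d$, Theorem 3.1 determines the first-order amplification of (1.3) up to a subexponential factor. The lower bound assumes that $\mu$ has an almost everywhere positive density. Under this assumption and for the nodes of [BBL], the amplification is exponential in $M$ exactly when $\kappa>9$. For $\kappa\ge160$ no reordering of these nodes helps (Corollary 3.3).
* **The remedy.** Suppose that $c\le z_1\le\dots\le z_M$ and that the possibly non-normal matrix $A$ satisfies
$$\|(A+tI)^{-1}\|\le\frac{L}{c+t}\qquad(t\ge0).\tag{1.5}$$
Theorem 4.1 bounds the relative error of (1.4) by $L\theta/(1-\theta)$ whenever $\theta=\frac Lc\sum_j\|F_j\|<1$. For $L=1$ this has the form of the classical perturbation bound for $A^{-1}$, and it is sharp.
* **Finite precision.** Suppose in addition that $z_M\le d$ and $\|A\|\le d$, and that each division has relative residual at most $\varepsilon$. Theorem 4.3 gives the error bound $30L^4Mg\kappa\varepsilon$, provided this is at most $1/4$. The computable factor $g$ is at most $\sqrt\kappa$, and at most $\sqrt2$ for $f(z)=z^{-1/2}$.

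Condition (1.5) forces $L\ge1$. It holds with $L=1$ if $A+A^*\ge2cI$, and with some finite $L$ whenever $A$ has no eigenvalue in $(-\infty,0]$. Stability at non-symmetric arguments was left open in [BBL, §6].

For scalar arguments, the stability of Thiele fractions and of the backward recurrence is studied in [JT, GM, BBL, DZ]. For matrices, the closest results we know are those of Higham [H01] and Higham and Lin [HL]. They give error bounds for Padé fractions of the logarithm and of fractional powers at $I-X$ with $\|X\|<1$, and our residual model follows theirs. The number 9 is also the classical stability limit of the simplified Newton iteration for the square root [Laa, H86]. For square root iterations it is well known that equivalent formulas can differ in stability [H97].

Our proofs use the orthogonality behind multipoint Padé approximation [GL] and the link between continued fractions and block tridiagonal systems, see [FKT, Der]. We have not found the recurrence (1.4), or a stability theorem of this generality, in the literature.

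In §2 we collect properties of the tails. We analyze (1.3) in §3 and (1.4) in §4. In §5 we return to the setting of [BBL].

## 2 The tails of a Thiele fraction

In this section the nodes are positive and may come in any order. We call the real fraction (1.2) *admissible* if $R_j(0)>0$ for all $j$. This can be checked by one scalar evaluation. Part (b) of the next lemma is essentially [BBL, Theorem 3.1].

**Lemma 2.1.** *(a) The tails of an admissible fraction have representations*
$$\frac1{R_j(z)}=b_j+\int\frac{d\mu_j(t)}{z+t},\qquad R_j(z)=R_j(0)+b_j'z+\int\frac{z\,d\mu_j'(t)}{z+t},\tag{2.1}$$
*with $b_j,b_j'\ge0$ and positive measures $\mu_j,\mu_j'$ finitely supported in $(0,\infty)$. At infinity, $R_j$ grows linearly if $M-j$ is odd, and has a positive limit otherwise.*

*(b) The interpolating fraction of a Markov function (1.1) is admissible.*

*Proof.* (a) The case $j=M$ is clear. The first formula for $j+1$ gives the second one for $j$, with $b_j'=b_{j+1}$, because
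$$\frac{z-z_j}{z+t}=-\frac{z_j}t+\frac{t+z_j}{t}\,\frac z{z+t}.$$
Thus $R_j$ is strictly increasing between its poles, and $R_j(0)>0$. It has one simple zero between consecutive poles, one between the largest pole and $0$, and one more negative zero if $b_j'>0$. These are all its zeros, so the first formula follows for $j$. Also, $b_j=0$ if and only if $b_{j+1}>0$.

(b) By [SSV, Theorem 7.3], a nonzero function has the first form in (2.1) if and only if its reciprocal has the second form. Here general measures are allowed, on $[0,\infty)$ and $(0,\infty)$ respectively, and the value at $0$ may vanish. A divided difference of a function of the second form has the first form. Hence
$$f_1=1/f,\qquad f_{j+1}(z)=\frac{z-z_j}{f_j(z)-f_j(z_j)}$$
are non-rational functions of the second form. They are strictly increasing, and $f_j(0)\ge0$. The parameters of the interpolant are $a_j=f_j(z_j)$. Therefore $R_M(0)>f_M(0)$, and inductively
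$$R_j(0)=a_j-\frac{z_j}{R_{j+1}(0)}>a_j-\frac{z_j}{f_{j+1}(0)}=f_j(0).\qquad\square$$

For an admissible fraction we will often use that
$$R_j(x)\text{ and }x/R_j(x)\text{ are nondecreasing for }x>0,\qquad a_j=R_j(z_j),\qquad a_jR_{j+1}(0)>z_j.\tag{2.2}$$
Put
$$h_k=\frac1{R_1\cdots R_k},\qquad\omega_k(z)=\prod_{j\le k}(z-z_j),\qquad W_k(t)=\prod_{j\le k}(t+z_j).$$
The $k$th convergent of $r$ is $Q_k/P_k$. Both sequences satisfy $P_k=a_kP_{k-1}+(z-z_{k-1})P_{k-2}$, starting from $P_0=1$, $P_1=a_1$ and $Q_0=0$, $Q_1=1$. In particular $\deg P_k=\lfloor k/2\rfloor$.

**Lemma 2.2.** *Let the fraction be admissible, $M$ even and $0\le k<M$. For every polynomial $p$ of degree at most $k/2$,*
$$p(z)h_{k+1}(z)=\int\frac{p(-t)P_k(-t)}{W_k(t)}\,\frac{d\mu_1(t)}{z+t}.\tag{2.3}$$
*For $k\ge1$, the function $\gamma_k=P_kh_{k+1}$ satisfies*
$$\gamma_k(z_k)=\int\frac{P_k(-t)^2}{W_k(t)}\,\frac{d\mu_1(t)}{z_k+t}=\frac1{R_{k+1}(z_k)}.\tag{2.4}$$

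*Proof.* Multiplying (1.2) by $h_j$ gives $h_{j-1}=a_jh_j+(z-z_j)h_{j+1}$, with $h_0=1$. By induction on $k$,
$$\omega_kh_{k+1}=(-1)^k(P_kr-Q_k),\qquad P_kh_k+(z-z_k)P_{k-1}h_{k+1}=1,\tag{2.5}$$
the second identity holding for $k\ge1$.

The function $h_{k+1}$ is finite at the nodes. By the first identity its poles are simple and lie among the poles $-t$ of $r$, with residues $P_k(-t)\mu_1(\{t\})/W_k(t)$. By Lemma 2.1, $h_{k+1}(z)=O(z^{-\lfloor k/2\rfloor-1})$ at infinity. So (2.3) is the partial fraction expansion of $ph_{k+1}$. Taking $p=P_k$ and setting $z=z_k$ in the second identity of (2.5) gives (2.4). $\square$

## 3 The one-sided recurrence

In this section $A$ is real symmetric, with smallest eigenvalue $c$ and largest eigenvalue $d$. The number $M\ge4$ is even, and $r$ interpolates $f$ at distinct nodes in $[c,d]$.

In (1.3), an error $E$ in $X_{i+1}$ produces to first order the error $-(A-z_iI)X_{i+1}^{-1}EX_{i+1}^{-1}$ in $X_i$. The first-order contribution of $F_j$ to the relative error is therefore
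$$\pm(\omega_{j-1}h_j)(A)\;F_j\;(R_1h_{j+1})(A).$$
Let $\Gamma$ be $c$ times the largest norm of these linear maps of $F_j$. We call $\Gamma$ the *amplification factor*. Explicitly,
$$\Gamma=\max_{1\le j<M}\ \max_{x,y\in\sigma(A)}\Lambda_j(x,y),\qquad\Lambda_j(x,y)=c\,|\omega_{j-1}(x)|\,h_j(x)\,R_1(y)\,h_{j+1}(y).$$
For the alternating recurrence with increasing nodes, the analogous quantity is at most $1$ by Theorem 4.1.

**Theorem 3.1.** *Let $c\le z_1<\dots<z_M\le d$, and put*
$$q(z)=\frac{\sqrt d-\sqrt z}{\sqrt c+\sqrt z},\qquad\Omega=\prod_{i=1}^M\max\{1,q(z_i)\}.$$
*(a) For every Markov function (1.1) we have $\Gamma\le C\,\Omega$, where $C$ depends only on $c,d$.*

*(b) Suppose that $d\mu/dt>0$ almost everywhere on $(0,\infty)$. Then for every $\eta>0$ we have $\Gamma\ge C'e^{-\eta M}\Omega$, where $C'>0$ depends only on $f,c,d,\eta$.*

The proof rests on the following comparison, which holds for any order of the nodes.

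**Lemma 3.2.** *For $x,y\in[c,d]$ and $1\le j<M$, put*
$$\Pi_j(x,y)=\prod_{i<j}\frac{|\sqrt x-\sqrt{z_i}|}{\sqrt y+\sqrt{z_i}}.$$
*Then $\Lambda_j\le C\,\Pi_j$. Under the hypothesis of (b), also $\Lambda_j\ge C'e^{-\eta j}\Pi_j$ for even $j\le M-2$. The constants have the same dependencies as in Theorem 3.1.*

*Proof.* We write $\asymp$ for equality up to factors depending only on $c,d$. By (2.2) and (2.3), each of the functions $R_k$ and $\gamma_k$ varies on $[c,d]$ by a factor at most $\kappa$. With (2.4) we get $R_k\asymp a_k$ and $\gamma_k\asymp1/a_{k+1}$ there. Put
$$H_k=\sqrt{a_1a_{k+1}}\,h_{k+1},\qquad S_k(x)=\prod_{i\le k}(\sqrt x+\sqrt{z_i}).$$
Since $h_j=R_{j+1}h_{j+1}$, we have $\Lambda_j(x,y)\asymp|\omega_{j-1}(x)|H_j(x)H_j(y)$. It therefore suffices to bound $H_kS_k$ from above and below on $[c,d]$.

For the upper bound, take the polynomial
$$p(z)=\tfrac12\prod_{i\le k}(\sqrt{z_i}+\sqrt z)+\tfrac12\prod_{i\le k}(\sqrt{z_i}-\sqrt z).$$
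It has degree at most $k/2$. Moreover, $p(-t)^2\le W_k(t)$ for $t\ge0$, and $p\ge S_k/(1+\sqrt\kappa)$ on $[c,d]$. The Cauchy–Schwarz inequality in (2.3) gives $(ph_{k+1})^2\le\gamma_kr\asymp1/(a_1a_{k+1})$. Thus $H_kS_k\le C$.

For the lower bound, let $k\le M-2$ be even. The classical error formula for rational interpolants ([GL], see also [BBL, proof of Theorem 2.1]) reads
$$f(z)-\frac{Q_k(z)}{P_k(z)}=\frac{\omega_k(z)}{P_k(z)^2}\int\frac{P_k(-t)^2}{W_k(t)}\frac{d\mu(t)}{z+t}.$$
At $z=z_{k+1}$ we have $f=r$, so by (2.5) the integral equals $\gamma_k(z_{k+1})$. Since $H_k^2=a_1a_{k+1}\gamma_k^2/P_k^2$, we obtain
$$H_k(x)^2\asymp\frac{a_1}{P_k(x)^2}\int\frac{P_k(-t)^2}{W_k(t)}\frac{d\mu(t)}{d+t}.\tag{3.1}$$
We claim that, with $C''>0$ independent of $k$ and of the nodes,
$$\int\frac{P_k(-t)^2}{W_k(t)}\frac{d\mu(t)}{d+t}\ \ge\ C''e^{-\eta k}\sup_{t\ge0}\frac{P_k(-t)^2}{W_k(t)}.\tag{3.2}$$

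To see this, substitute $u=t/(d+t)\in[0,1]$. The quotient becomes $\widetilde P(u)^2/\prod_{i\le k}w_i(u)$, where $\deg\widetilde P\le k/2$ and $w_i(u)=u+(1-u)z_i/d$. Split $[0,1]$ into equal intervals $J$ of length at most $\eta/(2\kappa)$. Since $|(\log w_i)'|\le\kappa$, the denominator varies on each $J$ by a factor at most $e^{\eta k/2}$.

Remez' inequality [BE, Theorem 5.1.1] says that a polynomial of degree $n$ bounded by $1$ on a subset of $J$ of measure $(1-2s)|J|$ is bounded on $J$ by the Chebyshev value $T_n(\frac{1+2s}{1-2s})$. So there is $s>0$, depending only on $\eta$, such that $\widetilde P^2\ge e^{-\eta k/2}\max_J\widetilde P^2$ on a subset of $J$ of measure at least $2s|J|$. Outside a subset of $J$ of measure $s|J|$, the density of the transformed measure exceeds a fixed positive constant. Integrating over the interval $J$ where the supremum is attained proves (3.2).

Finally, the function $P_k(w^2)/\prod_{i\le k}(w+\sqrt{z_i})$ is bounded and analytic in $\operatorname{Re}w\ge0$. Its squared modulus at $w=\pm\mathrm i\sqrt t$ is $P_k(-t)^2/W_k(t)$. By the maximum principle, the supremum in (3.2) is at least $P_k(x)^2/S_k(x)^2$. Combining this with (3.1) and $a_1\ge1/f(c)$ completes the proof. $\square$

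*Proof of Theorem 3.1.* Each factor of $\Pi_j$ is at most $\max\{1,q(z_i)\}$, which gives (a).

For (b), the nodes with $q(z_i)>1$ are the first ones; let $N$ be their number. If $N\ge1$, take the largest even $j\le\min\{N+1,M-2\}$. Then $N-3\le j-1\le N$. Since $q\le\sqrt\kappa$, we get $\Pi_j(d,c)\ge\kappa^{-3/2}\Omega$, and Lemma 3.2 applies. If $N=0$, then $\Omega=1$, and the concavity of $f_1=1/f$ gives
$$\Gamma\ge\Lambda_1(c,c)\ge\frac{c}{a_1a_2}\ge\frac{c\,f_1'(d)}{f_1(d)}>0.\qquad\square$$

For singularities on $(-\infty,0]$, the quasi-optimal nodes of [BBL, Corollary 2.4] minimize the maximum over $x\in[c,d]$ of $\prod_j|\sqrt x-\sqrt{z_j}|/(\sqrt x+\sqrt{z_j})$. They are the squared Zolotarev points [Wa]
$$z_j=d\,\operatorname{dn}^2\Bigl(\frac{2M-2j+1}{2M}K\Bigr),\qquad j=1,\dots,M.\tag{3.3}$$
Here the elliptic modulus is $\sqrt{1-1/\kappa}$, and $K,K'$ are the associated complete elliptic integrals. The maximum is attained at $x=d$, and its $M$th root tends to $\rho=e^{-\pi K'/K}$.

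**Corollary 3.3.** *Suppose that $d\mu/dt>0$ almost everywhere on $(0,\infty)$, and take the nodes (3.3). Then*
$$\lim_{M\to\infty}\frac{\log\Gamma}M=\chi(\kappa):=\int_0^1\log^+\frac{1-\operatorname{dn}(sK)}{\kappa^{-1/2}+\operatorname{dn}(sK)}\,ds.$$
*For $\kappa\le9$ the factor $\Gamma$ stays bounded, and for $\kappa>9$ we have $\chi(\kappa)>0$. If the nodes are reordered arbitrarily for each $M$, then $\liminf\Gamma^{1/M}\ge\rho\kappa^{1/4}$, which exceeds $1$ for $\kappa\ge160$.*

*Proof.* The quantity $\frac1M\log\Omega$ is a Riemann sum for $\chi$. The function $q$ decreases, and $q(c)=(\sqrt\kappa-1)/2$ exceeds $1$ exactly when $\kappa>9$.

For an arbitrary order, Lemma 3.2 with $j=M-2$ gives $\Gamma\ge C'\kappa^{-3/2}e^{-\eta M}\prod_{i\le M}q(z_i)$. The node set is invariant under $z\mapsto cd/z$, so
$$\prod_{i\le M}q(z_i)=\kappa^{M/4}\prod_{i\le M}\frac{\sqrt d-\sqrt{z_i}}{\sqrt d+\sqrt{z_i}}.$$
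The $M$th root of the last product tends to $\rho$. Finally, $\rho$ increases with $\kappa$, and for $\kappa=160$ we have $\pi K'/K<1.261<\frac14\log\kappa$. $\square$

**Remark 3.4.** The dangerous perturbation couples the eigenvectors for $c$ and $d$. For diagonal matrices, with diagonal rounding errors, only $\Pi_j(x,x)\le1$ occurs.

Replacing each iterate by its symmetric part does not cure the instability. It changes $x-z_i$ into $\frac{x+y}2-z_i$ in $\Lambda_j$. For $(x,y)=(d,c)$ and $z_i$ near $c$, the factors of $\Pi_j$ are then close to $(\sqrt\kappa-1)/4$. Under the hypotheses of Corollary 3.3, exponential growth persists for $\kappa>25$.

## 4 The alternating recurrence

### 4.1 A perturbation bound

From now on the nodes are nondecreasing, and repetitions are allowed. This includes Padé approximants. For an admissible fraction put
$$\tau_j=\Bigl(\frac{z_j}{a_jR_{j+1}(z_j)}\Bigr)^{1/2}\le\Bigl(\frac{R_{j+1}(c)}{R_{j+1}(z_j)}\Bigr)^{1/2}\le1,\tag{4.1}$$
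where the inequalities follow from (2.2) and $z_j\ge c$.

**Theorem 4.1.** *Let the fraction (1.2) be admissible, with $c\le z_1\le\dots\le z_M$, and let $A\in\mathbb C^{n\times n}$ satisfy (1.5). Suppose that*
$$\theta:=\frac Lc\sum_{j=1}^{M-1}\tau_j\|F_j\|<1.$$
*Then all perturbed iterates $\widehat X_j$ of the alternating recurrence (1.4) are invertible, and*
$$\|I-\widehat X_1^{-1}r(A)^{-1}\|\le\frac{L\theta}{1-\theta}.$$

For $L=1$ the bound is sharp. Take $r(z)=1/(z+t)$, $A=cI$ and $F_1$ a negative multiple of $I$, and let $t\to0$.

For the proof we write the recurrence as a block elimination. Denote by $o_j$ the odd and by $e_j$ the even member of $\{j,j+1\}$. Let $T(z)$ be the tridiagonal $M\times M$ matrix with entries
$$T_{jj}=a_j,\qquad T_{o_j,e_j}=z-z_j,\qquad T_{e_j,o_j}=-1.$$
Eliminating the block matrix $T(A)$ from the bottom produces exactly (1.4). The perturbation $F_j$ is added to the block $(o_j,e_j)$. Thus all perturbations lie in odd block rows and even block columns.

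The leading principal minors of $T$ are the $P_k$, and the trailing ones are $R_k\cdots R_M$. By Cramer's rule, the entries of $G=T^{-1}$ are, for $i\le k$,
$$G_{ik}=\pm P_{i-1}h_k\prod_{\substack{i\le j<k\\ j\text{ odd}}}(z-z_j),\qquad G_{ki}=\pm P_{i-1}h_k\prod_{\substack{i\le j<k\\ j\text{ even}}}(z-z_j).\tag{4.2}$$
Each entry contains only every second node. This keeps the degrees low enough for Lemma 2.2, and leads to bounds of product form.

Set $z_0=c$, $\zeta=\sqrt{c\,r(c)}$ and $\phi_l(t)=\prod_{\nu=1}^l\frac{t+z_{2\nu-1}}{t+z_{2\nu}}$. Define positive numbers $\alpha_i,\beta_k$ by
$$\alpha_i^2=\frac1{\phi_l(0)R_i(z_{i-1})}\quad(i=2l+2),\qquad\beta_k^2=\frac{\phi_l(0)\,z_{k-1}}{c^2R_k(z_{k-1})}\quad(k=2l+1).$$

**Lemma 4.2.** *For even $i$ and odd $k$ in $\{1,\dots,M\}$,*
$$\|G_{ik}(A)\|\le L\alpha_i\beta_k,\qquad\|G_{1k}(A)\|\le L\zeta\beta_k,\qquad\|G_{i1}(A)R_1(A)\|\le L\alpha_i/\zeta.$$
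*Moreover, $\alpha_{e_j}\beta_{o_j}\le\tau_j/c$ for $1\le j<M$.*

*Proof.* For both parities of $j$, the definitions give
$$c^2\alpha_{e_j}^2\beta_{o_j}^2=\frac{z_{j-1}}{R_j(z_{j-1})R_{j+1}(z_j)}.$$
This is at most $\tau_j^2$, since $x/R_j(x)$ is nondecreasing.

It suffices to prove each of the three norm bounds for one parity of $M$. Indeed, append a parameter $a_{M+1}$ with node $z_{M+1}=z_M$, and let $a_{M+1}\to\infty$. The longer fraction is eventually admissible. Its first $M$ tails converge to the original ones, locally uniformly off $(-\infty,0]$. By (4.2), both sides of each bound converge.

The ordering of the nodes enters through two facts. For $t\ge0$,
$$\phi_l(t)\ge\phi_l(0),\qquad\phi_l(t)\frac{t+z_{2l}}{t+c}=\prod_{\nu=1}^l\frac{t+z_{2\nu-1}}{t+z_{2\nu-2}}\le\phi_l(0)\frac{z_{2l}}c.\tag{4.3}$$

*The first two bounds.* Let $M$ be even. Split $W_k=W_k^{\rm o}W_k^{\rm e}$ into the factors with odd and even index, and put
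$$u_i(t)=\frac{|P_{i-1}(-t)|}{W^{\rm o}_{i-1}(t)},\qquad v_k(t)=\frac{|P_{k-1}(-t)|}{W^{\rm e}_{k-1}(t)}.$$
Let $k$ be odd, and let $i$ be even or equal to $1$. In (4.2), the polynomial multiplying $h_{\max(i,k)}$ in $G_{ik}$ has degree
$$\tfrac{k-3}2\ \text{ if }1<i<k,\qquad\tfrac{k-1}2\ \text{ if }i=1,\qquad\tfrac{i-2}2\ \text{ if }i>k.$$
So (2.3) applies in all three cases, and the coefficient of $d\mu_1(t)/(z+t)$ has modulus $u_iv_k$. By (1.5),
$$\|G_{ik}(A)\|\le L\int\frac{u_i(t)v_k(t)}{c+t}\,d\mu_1(t).\tag{4.4}$$
For $i=2l+2$, we get from (4.3) and (2.4)
$$\int u_i^2\,d\mu_1=\int\frac{P_{i-1}(-t)^2}{W_{i-1}(t)(t+z_{i-1})}\,\frac{d\mu_1(t)}{\phi_l(t)}\le\alpha_i^2.$$
Similarly, for $k=2l+1\ge3$,
$$\int\frac{v_k^2\,d\mu_1}{c+t}=\int\frac{P_{k-1}(-t)^2}{W_{k-1}(t)(t+z_{k-1})}\,\phi_l(t)\frac{t+z_{2l}}{t+c}\,d\mu_1(t)\le c\beta_k^2.$$
For $k=1$ both sides equal $r(c)$. In particular, $\int v_k^2(c+t)^{-2}d\mu_1\le\beta_k^2$ for all odd $k$.

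The Cauchy–Schwarz inequality in (4.4) now gives the first bound. Since $u_1=1$ and $\int d\mu_1/(c+t)=r(c)$, it also gives the second.

*The third bound.* Let $M$ be odd and $i=2l+2$. By (4.2),
$$G_{i1}R_1=\pm\frac p{R_2\cdots R_i},\qquad p(z)=\prod_{\nu=1}^l(z-z_{2\nu}).$$
Apply Lemma 2.2, with $k=2l$, to the fraction that starts at $R_2$ and has even length. Its measure is $\mu_2$. Denote its polynomials by $\widetilde P=\widetilde P_{2l}$ and $\widetilde W(t)=\prod_{j=2}^{i-1}(t+z_j)$. Then
$$\int\frac{\widetilde P(-t)^2}{\widetilde W(t)}\frac{d\mu_2(t)}{t+z_{i-1}}=\frac1{R_i(z_{i-1})},\qquad\frac{p(-t)^2(t+z_{i-1})}{\widetilde W(t)}=\frac{t+z_1}{\phi_l(t)}.$$
The first identity is (2.4) for $l\ge1$, and (2.1) for $l=0$. By (2.3), (1.5), (4.3) and the Cauchy–Schwarz inequality,
$$\|G_{i1}(A)R_1(A)\|^2\le L^2\alpha_i^2\int\frac{t+z_1}{(c+t)^2}\,d\mu_2(t)=L^2\alpha_i^2R_1'(c).$$
Finally, $R_1'(c)\le R_1(c)/c=\zeta^{-2}$ by (2.2). $\square$

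*Proof of Theorem 4.1.* The zeros and poles of the tails are negative, so $T(A)$ is invertible with inverse $G(A)$. Let $\Delta$ be the block matrix containing $F_j$ at position $(o_j,e_j)$. We omit the argument $A$. For $N\ge1$, the $(i,k)$ block of $(G\Delta)^NG$ is
$$\sum_{j_1,\dots,j_N}G_{i,o_{j_1}}F_{j_1}G_{e_{j_1},o_{j_2}}F_{j_2}\cdots F_{j_N}G_{e_{j_N},k}.$$
Every interior factor $G$ has an even row index and an odd column index. By Lemma 4.2 the block is $O(\theta^N)$. Hence $T+\Delta$ is invertible, with inverse $\sum_{N\ge0}(-G\Delta)^NG$.

Now take $i=k=1$ and multiply on the right by $R_1(A)$. The factors $\zeta$ cancel, and the $N$th term has norm at most
$$L^{N+1}\Bigl(\sum_j\beta_{o_j}\|F_j\|\alpha_{e_j}\Bigr)^N\le L\theta^N.$$
The term with $N=0$ is $I$.

The same argument applies to the trailing submatrix that starts at any index $j$, after transposition if $j$ is even. So all trailing block submatrices of $T+\Delta$ are invertible, and therefore so are the successive Schur complements $\widehat X_j$. The leading block of the inverse of the $j$th trailing submatrix is $\widehat X_j^{-1}$. Summing the series gives
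$$\|D_j\|\le\frac{L\theta}{1-\theta},\qquad I+D_j:=\begin{cases}\widehat X_j^{-1}R_j(A),&j\text{ odd},\\ R_j(A)\widehat X_j^{-1},&j\text{ even},\end{cases}\tag{4.5}$$
where only $F_j,\dots,F_{M-1}$ need to be counted in $\theta$. The case $j=1$ is the assertion. $\square$

### 4.2 Finite precision

Let $\widehat Y_j$ be the computed quotient in step $j$ of (1.4). Define $\widehat X_M=a_MI$ and $\widehat X_j=a_jI+\widehat Y_j$, the sum being exact. Let $\widehat Z$ be the computed inverse of $\widehat X_1$. The residuals are $F_0=\widehat Z\widehat X_1-I$ and
$$F_j=\begin{cases}\widehat Y_j\widehat X_{j+1}-(A-z_jI),&j\text{ odd},\\ \widehat X_{j+1}\widehat Y_j-(A-z_jI),&j\text{ even}.\end{cases}$$
Our only assumption on the arithmetic is
$$\|F_0\|\le\varepsilon\|\widehat Z\|\,\|\widehat X_1\|,\qquad\|F_j\|\le\varepsilon\|\widehat Y_j\|\,\|\widehat X_{j+1}\|.\tag{4.6}$$
This holds if the divisions are done by a backward stable linear solver, with $\varepsilon$ a dimension-dependent multiple of the unit roundoff [H02]. Small normwise relative errors in forming or compressing $\widehat X_{j+1}$ and $A-z_jI$ only enlarge $\varepsilon$.

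**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.1 on the fraction and on $A$, let $M\ge2$, $z_M\le d$ and $\|A\|\le d$. Put*
$$g=\max_{1\le j<M}\Bigl(\frac{R_{j+1}(z_j)}{R_{j+1}(c)}\Bigr)^{1/2}\in[1,\sqrt\kappa\,].$$
*If (4.6) holds and $\delta:=30L^4Mg\kappa\varepsilon\le1/4$, then*
$$\|I-\widehat Z\,r(A)^{-1}\|\le\delta.$$

*Proof.* The range of $g$ follows from (2.2). By (1.5), the norm of $A(A+tI)^{-1}$ is at most $1+L$ and at most $Ld/t$. Hence it is at most $3Ld/(d+t)$. Inserting this into (2.1) gives
$$\|R_j(A)\|\le3LR_j(d),\qquad\|R_j(A)^{-1}\|\le\frac L{R_j(c)},\qquad\|AR_j(A)^{-1}\|\le\frac{3Ld}{R_j(d)}.$$
In particular, $R_j(A)$ has condition number at most $3L^2\kappa$.

Let $Y_j=(A-z_jI)R_{j+1}(A)^{-1}$. Using (4.1) and $z_jR_{j+1}(d)\le dR_{j+1}(z_j)$, we find
$$\tau_j\|Y_j\|\,\|R_{j+1}(A)\|\le9L^2d+3L^2\tau_j\frac{z_jR_{j+1}(d)}{R_{j+1}(c)}\le12L^2gd.\tag{4.7}$$

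We show by backward induction that
$$\tau_j\|F_j\|\le24L^2gd\varepsilon.\tag{4.8}$$
Suppose that this holds for all indices larger than $j$. The corresponding value of $\theta$ satisfies $L\theta\le\frac45\frac{M-1}M\delta\le\frac15$. By (4.5), $\widehat X_{j+1}$ is invertible and
$$\|D_{j+1}\|\le\tfrac{M-1}M\,\delta\le\tfrac14.$$
Thus $\|\widehat X_{j+1}\|\le\frac43\|R_{j+1}(A)\|$, and $\widehat X_{j+1}$ has condition number at most $5L^2\kappa$. Note that $5L^2\kappa\varepsilon\le\delta/(6M)\le\frac16$.

For odd $j$ we have
$$\widehat Y_j=Y_j(I+D_{j+1})+F_j\widehat X_{j+1}^{-1},$$
and for even $j$ the same formula holds with both products reversed. By (4.6), $\|\widehat Y_j\|\le\frac54\|Y_j\|+\frac16\|\widehat Y_j\|$, that is, $\|\widehat Y_j\|\le\frac32\|Y_j\|$. Therefore $\|F_j\|\le2\varepsilon\|Y_j\|\|R_{j+1}(A)\|$, and (4.7) gives (4.8).

It follows that $\|D_1\|\le\frac{M-1}M\delta$. From $\widehat Z=(I+F_0)\widehat X_1^{-1}$ we get in the same way $\|\widehat Z\|\le\frac65\|\widehat X_1^{-1}\|$, and so $\|F_0\|\le\delta/(5M)$. Finally,
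$$\|\widehat ZR_1(A)-I\|=\|D_1+F_0(I+D_1)\|\le\tfrac{M-1}M\delta+\tfrac{\delta}{4M}\le\delta.\qquad\square$$

**Remark 4.4.** For the interpolant of a Markov function, $g$ can be bounded through the functions $f_j$ of Lemma 2.1. We have
$$R_j(x)-f_j(x)=(z_j-x)\,\frac{R_{j+1}(x)-f_{j+1}(x)}{R_{j+1}(x)f_{j+1}(x)}.$$
By backward induction, $R_j-f_j$ is nonnegative and nonincreasing on $[c,z_j]$. Hence $R_j/f_j$ is nonincreasing there, and $g^2\le\max_jf_{j+1}(z_j)/f_{j+1}(c)$.

For $f(z)=z^{-1/2}$ we have $f_{j+1}(z)=\sqrt z+\sqrt{z_j}$ [BBL, Example 3.2], so $g\le\sqrt2$. The error bound is then linear in $\kappa$.

**Example 4.5.** For general admissible fractions, the power $\kappa^{3/2}$ cannot be lowered in the model (4.6). Let $s>3$, $c=1$, $d=s^2$, $A=\operatorname{diag}(1,d)$ and $M=7$. Take the nodes $1,s,s,d,d,d,d$ and the parameters
$$(a_1,\dots,a_7)=\Bigl(2,\ s+2,\ 1,\ 3d,\ \tfrac{d+1}{d+2},\ (d+2)^2,\ \tfrac1{d+2}\Bigr).$$
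Then $R_6=(d+2)(z+2)$ and $R_5=(z+1)/(z+2)$. The values of $R_4,R_3,R_2,R_1$ at $0$ are $d$, $1-\frac1s$, $\frac{s-2}{s-1}$ and $\frac{s-3}{s-2}$, so the fraction is admissible. As $s\to\infty$, (4.2) gives
$$|G_{15}(d)|\to\tfrac1{10},\qquad|G_{61}(1)R_1(1)|\sim\frac s{7d},\qquad\|Y_5\|\,\|R_6(A)\|\sim\frac{d^2}3.$$
A residual $F_5$ of the size allowed by (4.6), placed in position $(2,1)$, therefore causes a first-order error asymptotic to $\kappa^{3/2}\varepsilon/210$.

## 5 Functions of symmetric Toeplitz-like matrices

We now combine the evaluation error with the interpolation error.

**Corollary 5.1.** *Let $f$ be a Markov function (1.1), and let $A$ be real symmetric with spectrum in $[c,d]$. Let $r$ interpolate $f$ at the nodes (3.3), where $M$ is even and $2\rho^M<1$. Suppose that (1.4) is carried out with the exact parameters, that (4.6) holds, and that $\delta=30Mg\kappa\varepsilon\le1/4$. Then*
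$$\|I-\widehat Zf(A)^{-1}\|\le E_M+(1+E_M)\,\delta,\qquad E_M=\frac{8\rho^M}{(1-2\rho^M)^2}.$$

*Proof.* By [BBL, Corollary 2.4], $\|I-r(A)f(A)^{-1}\|\le E_M$. Now apply Lemma 2.1(b) and Theorem 4.3 with $L=1$. $\square$

In exact arithmetic, (1.3) and (1.4) have the same iterates. The displacement ranks and the complexity bound of [BBL, Theorem 4.1] therefore carry over. Corollary 5.1 applies to Toeplitz-like arithmetic whenever the structured solver and the compression satisfy (4.6). We do not verify this for a particular fast solver.

Our results concern evaluation, and not the scalar computation of the parameters. That computation takes $O(M^2)$ operations, independently of $n$, and can be done in higher precision. If inexact parameters pass the test $R_j(0)>0$, Theorems 4.1 and 4.3 apply to the fraction that they define.

**Remark 5.2.** We have run no new experiments, but Corollary 3.3 can be compared heuristically with those of [BBL]. The threshold 9 agrees with their observed value of about 10. Balancing $\rho^M$ against $\varepsilon e^{\chi M}$ suggests that (1.3) stagnates near $\varepsilon^{\vartheta}$, where
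$$\vartheta=\frac{\log(1/\rho)}{\chi+\log(1/\rho)}.$$
This exponent is about $2/3$ for $\kappa=121.7$ and about $1/5$ for $\kappa=10^5$. For such matrices, [BBL, Example 5.3] reports errors $10^{-7}$ and $10^{-2}$ with the Thiele fraction, against $10^{-13}$ and $10^{-11}$ with partial fractions.

## 6 Conclusion

The exponential loss of accuracy of Thiele fractions at matrix arguments comes from placing all factors $A-z_jI$ on the same side. For symmetric matrices, the nodes of [BBL] and almost everywhere positive densities, it begins exactly at condition number 9. Alternating the sides removes it for all Markov functions and increasing nodes, including at non-normal matrices that satisfy (1.5).

Two questions remain. We do not know whether $g$ is bounded independently of $\kappa$ for the logarithm and for fractional powers other than $z^{-1/2}$. Nor have we analyzed the barycentric form, whose failure at matrix arguments was also observed in [BBL].
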